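# Recycling Leapfrog States with an Optimal Variance Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nishimura and Dunson proved that the intermediate leapfrog states of Hamiltonian Monte Carlo (HMC) can be reused without losing consistency. Their theorem leaves open whether reuse reduces the error. We give explicit weights for which it always does, provided the number of steps $L$ is random with a nondecreasing hazard rate, as in the uniform and geometric cases. The integrated autocorrelation time of every square-integrable function falls by at least $\operatorname{Var}(L)/(\mathbb EL)^2$, for every target, step size and mass matrix. The Metropolis-adjusted chain is unchanged and no additional gradients are needed. Over the class of samplers covered by our theory, no estimator based on the function values along the trajectories can guarantee a larger reduction. The original recycling rule, by contrast, can increase the autocorrelation time by an arbitrary amount.

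## 1. Introduction

Posterior expectations are commonly computed by averaging along a Markov chain, and for smooth targets HMC (Duane et al., 1987; Neal, 2011) is a standard choice. Let $\pi$ be a positive differentiable density on $\mathbb R^d$, and let $\tilde\pi(\theta,p)$ be its product with the $\mathcal N(0,M)$ density of a momentum $p$. The leapfrog map $F:(\theta,p)\mapsto(\theta',p')$ with step size $\epsilon$ is
$$
\theta'=\theta+\epsilon M^{-1}\Big(p+\frac\epsilon2\nabla\log\pi(\theta)\Big),\qquad
p'=p+\frac\epsilon2\big(\nabla\log\pi(\theta)+\nabla\log\pi(\theta')\big).
$$
An iteration draws a momentum, applies $F$ a total of $L$ times, and submits the end point to a Metropolis test. The length $L$ is often randomized to avoid resonances (Neal, 2011; Bou-Rabee and Sanz-Serna, 2017). The accuracy of the resulting stationary chain $\theta^{(i)}$ is measured by
$$
\sigma^2(f)=\lim_{N\to\infty}\frac1N\operatorname{Var}\Big(\sum_{i=1}^Nf(\theta^{(i)})\Big).
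$$
The ratio $\sigma^2(f)/\operatorname{Var}_\pi(f)$ is the integrated autocorrelation time, the reciprocal of the effective sample size per iteration.

The usual average ignores the $L-1$ interior states of each trajectory. Nishimura and Dunson (2020) give each of them its own Metropolis test and average the outcomes, a method now also used in lattice gauge theory (Eichhorn et al., 2026). Their main theorem states that this recycled empirical measure converges weakly to the target. The gain in efficiency is supported only by experiments, and some of their estimates become worse.

We strengthen consistency to a variance guarantee. With different weights on the same states, we obtain a central limit theorem whose variance satisfies
$$
\sigma^2_{\rm rec}(f)\le\sigma^2(f)-\frac{\operatorname{Var}(L)}{(\mathbb EL)^2}\operatorname{Var}_\pi(f).
$$
The constant is about $1/3$ for $L$ uniform on $\{1,\dots,K\}$ and about $1$ for geometric $L$. No convexity, spectral gap or bound on the rejection rate is assumed. We also show that the constant is optimal for a general class of trajectory samplers.

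The closest earlier guarantee is due to Delmas and Jourdain (2009). They show that recycling unused proposals can increase the variance under Metropolis selection, and that it reduces the variance under Barker-type selection from a set of candidates. Their positive result does not cover the interior states of ordinary HMC. Other ways of weighting trajectory points alter the sampler (Neal, 1994; Calderhead, 2014; Bernton et al., 2015; Kleppe, 2022; Andrieu et al., 2024). A one-step Rao–Blackwell argument does not settle the comparison of averages along a chain, as Glatt-Holtz et al. (2026) point out. Further guarantees require additional proposals (Douc and Robert, 2011) or exact one-step expectations (McKeague and Wefelmeyer, 2000; Dellaportas and Kontoyiannis, 2012; Azaïs et al., 2026). We know of no earlier general guarantee for the interior states of ordinary Metropolis-adjusted HMC.

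Our correction term is a martingale control variate (Henderson and Glynn, 2002). As in Delmas and Jourdain (2009) and Dellaportas and Kontoyiannis (2012), time reversal makes its optimal coefficient explicit. The argument is also related to the forward–backward martingale decomposition of Lyons and Zheng (1988). What is new is the construction of such a control variate from the randomness of $L$, and the sharp bound on its variance.

## 2. Recycled Hamiltonian Monte Carlo with Balanced Weights

Let $L\ge1$ have probabilities $\nu_\ell$, mean $\mu$ and variance $v\in(0,\infty)$. Put
$$
W_\ell=\frac{\mathbb E\big[L(\mu L-\mathbb EL^2)\mathbf 1\{L>\ell\}\big]}{v\,\ell(\ell+1)},\qquad
g_\ell=\frac{W_\ell}{\nu_\ell},\qquad
w_\ell=\frac{W_{\ell-1}-W_\ell}{\nu_\ell},
\tag{2.1}
$$
with the conventions $w_1=0$, and $g_\ell=w_\ell=0$ when $\nu_\ell=0$. These numbers depend only on the law of $L$. The algorithm tests all states against one shared slice variable, a device also used by Hoffman and Gelman (2014).

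**Algorithm 1 (Balanced recycled HMC).** At iteration $i$:

1. Set $\theta_0=\theta^{(i-1)}$. Draw $p_0\sim\mathcal N(0,M)$, then $u\sim\mathrm{Unif}(0,\tilde\pi(\theta_0,p_0))$, and independently $L\sim\nu$.
2. For $k=1,\dots,L$, compute $(\theta_k,p_k)=F^k(\theta_0,p_0)$ and $\chi_k=\mathbf 1\{\tilde\pi(\theta_k,p_k)>u\}$.
3. Set $\theta^{(i)}=\theta_L$ if $\chi_L=1$, and $\theta^{(i)}=\theta_0$ otherwise.
4. Record the signed measure
$$
C_i=(1-g_L)\,\delta_{\theta_0}+w_L\sum_{k=1}^{L-1}\chi_k\,\delta_{\theta_k}-g_L\chi_L\,\delta_{\theta_L}.
$$

For a coefficient $t$, by default $t=v/\mu^2$, return
$$
\hat\pi_N^{\,t}=\frac{\sum_{i=1}^N(\delta_{\theta^{(i)}}+tC_i)}{\sum_{i=1}^N(1+tC_i(1))}.
\tag{2.2}
$$

Steps 1–3 are ordinary HMC. Write $\bar f=f-\pi(f)$ and $V(f)=\mathbb E[C_1(\bar f)^2]$. The *hazard rate* of $L$ is $\nu_\ell/\mathbb P(L\ge\ell)$, defined where the denominator is positive. It is nondecreasing for every log-concave law, including the uniform law on any interval, the geometric law and the shifted Poisson law.

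The next two theorems follow from the theory of Section 3.

**Theorem 1.** *Suppose that the HMC chain is stationary and ergodic, and that $L$ is nonconstant with a nondecreasing hazard rate. Let $t=v/\mu^2$. Then $\hat\pi_N^{\,t}\to\pi$ weakly, almost surely. For every $f\in L^2(\pi)$ with $\sigma^2(f)<\infty$,*
$$
\sqrt N\big(\hat\pi_N^{\,t}(f)-\pi(f)\big)\Rightarrow\mathcal N\big(0,\sigma^2_{\rm rec}(f)\big),\qquad
\sigma^2_{\rm rec}(f)\le\sigma^2(f)-\frac v{\mu^2}\operatorname{Var}_\pi(f).
\tag{2.3}
$$
*If $\operatorname{Var}_\pi(f)>0$, one may replace $t$ by*
$$
\hat t_N=\frac{\sum_{i\le N}(f(\theta^{(i)})-f_N)^2}{\sum_{i\le N}C_i(f-f_N)^2},\qquad f_N=\frac1N\sum_{i\le N}f(\theta^{(i)}).
$$
*The limiting variance then equals $\sigma^2(f)-\operatorname{Var}_\pi(f)^2/V(f)$, which is at most $\sigma^2_{\rm rec}(f)$.*

Ergodicity follows from the unique ergodicity assumed by Nishimura and Dunson. The conclusions also hold from any initial law for which the chain converges to $\pi$ in total variation. Such a run can be coupled to agree with a stationary run from iteration $n$ onwards, with probability tending to one as $n\to\infty$, and finitely many terms do not affect the limits.

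For $L$ uniform on $\{1,\dots,K\}$, the weights are
$$
g_\ell=\frac{2(K-\ell)}{K-1},\qquad w_\ell=\frac2{K-1}\quad(\ell\ge2),\qquad t=\frac{K-1}{3(K+1)}.
$$
For geometric lengths the gain has an exact expression.

**Theorem 2.** *In Theorem 1, let $L$ be geometric with mean $\mu>1$, and let $\alpha(\theta)$ be the acceptance probability of an iteration started at $\theta$. Then*
$$
\delta_{\theta^{(i)}}+tC_i=\frac1\mu\sum_{k=1}^L\chi_k\,\delta_{\theta_k}+(1-\chi_L)\,\delta_{\theta_0}
$$
*and*
$$
\sigma^2_{\rm rec}(f)=\sigma^2(f)-\Big(1-\frac1\mu\Big)\,\pi\big((2-\alpha)\bar f^{\,2}\big).
$$

For example, if geometric HMC has effective sample size $N$ for some function, recycling raises it to at least $\mu N$.

## 3. Theory Behind the Variance Reduction

Only the symmetries of the leapfrog map matter. A *trajectory sampler* consists of:

- a $\sigma$-finite standard Borel measure space $(\Omega,m)$, with measure-preserving bijections $T,R$ such that $R^2=\mathrm{id}$ and $RTR=T^{-1}$;
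- a set $A$ of acceptable states with $m(A)=1$ and $RA=A$;
- a position map $\theta:\Omega\to\mathbb R^d$ with $\theta\circ R=\theta$, whose law under $m_A=m|_A$ is $\pi$;
- a refreshment kernel $O$ on $A$ that preserves $m_A$ and leaves the position unchanged.

Start from $x_1\sim m_A$. At iteration $i$, draw $L_i\sim\nu$ independently of the past. Set $y_i=T^{L_i}x_i$ if this point lies in $A$, and $y_i=Rx_i$ otherwise. Then draw $x_{i+1}\sim O(y_i,\cdot)$. The positions are $\theta^{(i-1)}=\theta(x_i)$ and $\theta^{(i)}=\theta(y_i)$. We call the sampler *ergodic* if the sequence $(x_i,L_i)$ is ergodic. It has *full refreshment* if $O$ redraws the state from $m_A$ conditionally on the position.

HMC is the case where $x=(\theta,p,u)$ with $u>0$, $m$ is Lebesgue measure, $A=\{u<\tilde\pi(\theta,p)\}$, $T=F\times\mathrm{id}$, $R$ flips the momentum, and refreshment is full. Other reversible volume-preserving integrators and partial momentum refreshment (Horowitz, 1991) also fit the definition.

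Call an array $z_k(\ell)$, $0\le k\le\ell$, extended by zero for $k>\ell$, *balanced* if
$$
z_k(\ell)=z_{\ell-k}(\ell),\qquad
\mathbb E\,z_k(L)=\nu_k\quad(k\ge0),\qquad
\mathbb E\Big(\sum_k|z_k(L)|\Big)^2<\infty,
\tag{3.1}
$$
where $\nu_0=0$. Put $c_k(\ell)=z_k(\ell)-\mathbf 1\{k=\ell\}$ and
$$
C_i=\sum_{k=0}^{L_i}c_k(L_i)\,\mathbf 1_A(T^kx_i)\,\delta_{\theta(T^kx_i)},\qquad
S_z(\omega)=\mathbb E\Big|\sum_kc_k(L)e^{\mathrm ik\omega}\Big|^2.
$$
Define $\hat\pi_N^{\,t}$ and $V(f)$ as before. Algorithm 1 corresponds to
$$
z_0(\ell)=z_\ell(\ell)=1-g_\ell,\qquad z_k(\ell)=w_\ell\quad(0<k<\ell).
\tag{3.2}
$$

**Theorem 3.** *Consider an ergodic trajectory sampler, a balanced array, $t\in\mathbb R$ and $f\in L^2(\pi)$. Let $\gamma_n=\operatorname{Cov}(f(\theta^{(0)}),f(\theta^{(n)}))$.*

*(a) Almost surely, $\hat\pi_N^{\,t}\to\pi$ weakly.*

*(b) We have $V(f)\le\gamma_0\max_\omega S_z(\omega)$, and for every $N$,*
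$$
\mathbb E\Big(\sum_{i=1}^N\big[\bar f(\theta^{(i)})+tC_i(\bar f)\big]\Big)^2
=\mathbb E\Big(\sum_{i=1}^N\bar f(\theta^{(i)})\Big)^2-2t\sum_{n=1}^N(\gamma_0-\gamma_n)+t^2NV(f).
\tag{3.3}
$$

*(c) Under full refreshment, if $\sigma^2(f)<\infty$, then $\sqrt N(\hat\pi_N^{\,t}(f)-\pi(f))\Rightarrow\mathcal N(0,\sigma_t^2)$ with*
$$
\sigma_t^2=\sigma^2(f)-2t\gamma_0+t^2V(f).
\tag{3.4}
$$
*This remains true if $t$ is replaced by random coefficients converging to $t$ in probability.*

*Proof.* The map $RT^\ell$ is a measure-preserving involution of $\Omega$, and it maps $B_\ell=A\cap T^{-\ell}A$ onto itself. Let $J_\ell$ equal $RT^\ell$ on $B_\ell$ and the identity on $A\setminus B_\ell$. Then $J_\ell$ preserves $m_A$, and $y_i=RJ_{L_i}x_i$. Hence the run is stationary, and $y_i$ has law $m_A$ and is independent of $L_i$.

For $h\in L^2(\pi)$, let $\phi=\mathbf 1_A\cdot(h\circ\theta)$ and $H_\ell=\sum_kc_k(\ell)\,\phi\circ T^k$, so that $C_i(h)=H_{L_i}(x_i)$. By (3.1), $C_i(h)$ is square-integrable and
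$$
\sum_\ell\nu_\ell H_\ell=0\qquad m\text{-almost everywhere}.
\tag{3.5}
$$
Thus $C_i(h)$ has conditional mean zero given $x_i$ and all earlier iterations.

To prove (a), separate the atoms of $\delta_{\theta^{(i)}}+tC_i$ by the signs of their weights. The ergodic theorem, applied to a countable convergence-determining class, shows that the average of each part converges weakly to its mean measure, almost surely. The two mean measures differ by $\pi$, by (3.5). In particular, the denominator of (2.2) divided by $N$ tends to one.

For (b), take $h=\bar f$ and abbreviate $C_i=C_i(\bar f)$. If $x\in B_\ell$, then
$$
\phi(T^kJ_\ell x)=\phi(RT^{\ell-k}x)=\phi(T^{\ell-k}x).
$$
The symmetry of $z$ gives $H_\ell(J_\ell x)=H_\ell(x)+\phi(T^\ell x)-\phi(x)$. Consequently
$$
C_i+f(\theta^{(i)})-f(\theta^{(i-1)})=H_{L_i}(Ry_i).
\tag{3.6}
$$
This also holds on rejection, since then $Ry_i=x_i$ and the position does not move.

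Later iterations are generated from $y_i$ using fresh randomness. Hence $L_i$ is independent of $(y_i,\theta^{(j)})$ for $j\ge i$, and (3.5) shows that the right side of (3.6) is orthogonal to $\bar f(\theta^{(j)})$. Therefore
$$
\mathbb E\big[C_i\,\bar f(\theta^{(j)})\big]=
\begin{cases}\gamma_{j-i+1}-\gamma_{j-i},&j\ge i,\\0,&j<i.\end{cases}
$$
The sum over $1\le j\le N$ telescopes to $\gamma_{N-i+1}-\gamma_0$. Since the $C_i$ are orthogonal, (3.3) follows.

By Herglotz's theorem, $\int\phi\cdot(\phi\circ T^n)\,dm=\int e^{\mathrm in\omega}\zeta(d\omega)$ for a positive measure $\zeta$ of mass $\int\phi^2dm=\gamma_0$. Enlarging the domain of integration from $A$ to $\Omega$ gives
$$
V(f)=\sum_\ell\nu_\ell\int_AH_\ell^2\,dm\le\sum_\ell\nu_\ell\int_\Omega H_\ell^2\,dm=\int S_z\,d\zeta\le\gamma_0\max S_z.
\tag{3.7}
$$

For (c), full refreshment makes $\theta^{(i)}$ a Markov chain. It is reversible because each $J_\ell$ is a measure-preserving involution. We use the martingale approximation of Kipnis and Varadhan (1986). For a stationary ergodic reversible chain with $\sigma^2(f)<\infty$, it provides square-integrable variables $D_i=D(\theta^{(i-1)},\theta^{(i)})$ with
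$$
\mathbb E[D_i\mid\theta^{(i-1)}]=0,\qquad
\mathbb E\Big(\sum_{i\le N}\big[\bar f(\theta^{(i)})-D_i\big]\Big)^2=o(N).
$$
The variables $D_i+tC_i$ are stationary ergodic martingale differences for the filtration generated by $(x_j,L_j)_{j\le i}$. Their normalized sums therefore converge to a centered normal law with variance $\mathbb E(D_1+tC_1)^2$ (Billingsley, 1961). This variance is the limit of (3.3) divided by $N$. It equals (3.4), because ergodicity gives $N^{-1}\sum_{n\le N}\gamma_n\to0$. Slutsky's lemma handles the denominator of (2.2). It also handles random coefficients, since $N^{-1/2}\sum_{i\le N}C_i$ is bounded in $L^2$. ∎

The linear term in (3.4) is the same for every balanced array, so it remains to make $\max S_z$ small. The weights (2.1) make the total weight $\sum_kc_k(\ell)$ affine in $\ell$. The hazard condition then places the maximum of $S_z$ at frequency zero.

**Theorem 4.** *If $L$ is nonconstant with a nondecreasing hazard rate, the array (3.2) is balanced and*
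$$
\max_\omega S_z(\omega)=S_z(0)=\mu^2/v.
$$

*Proof.* The support of $L$ is an integer interval with end points $\ell_-<\ell_+\le\infty$. The hazard rate on it is at least some $\eta>0$, so
$$
\nu_{\ell+j}\le\eta^{-1}(1-\eta)^j\nu_\ell\qquad(\ell\ge\ell_-,\ j\ge0).
$$
Thus all moments of $L$ are finite, and (2.1) shows that $g$ is bounded.

Since $\mathbb E[L(\mu L-\mathbb EL^2)]=0$, we have $W_n=0$ unless $\ell_-\le n<\ell_+$. Also $W_n\to0$. It follows that, for all $n\ge1$,
$$
W_n=\nu_ng_n=\nu_{n+1}(w_{n+1}+g_{n+1})=\sum_{\ell>n}\nu_\ell w_\ell.
\tag{3.8}
$$
Taking differences of $\ell(\ell+1)W_\ell$ in (2.1) gives
$$
(\ell-1)W_{\ell-1}-(\ell+1)W_\ell=\nu_\ell\,\frac{\mu\ell-\mathbb EL^2}{v},
\tag{3.9}
$$
where the first term is zero for $\ell=1$. On the support, this says
$$
\sum_kc_k(\ell)=1+(\ell-1)w_\ell-2g_\ell=\frac{\mu(\ell-\mu)}v.
\tag{3.10}
$$
Hence $(\ell-1)|w_\ell|=O(\ell)$, which gives the moment condition in (3.1). Equation (3.10) also gives $S_z(0)=\mu^2/v$.

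For $k\ge1$, (3.8) yields $\mathbb Ez_k(L)=W_k+\nu_k(1-g_k)=\nu_k$. It also yields $\mathbb E[(L-1)w_L]=\sum_nW_n=\mathbb Eg_L$. Taking expectations in (3.10) now shows that $\mathbb Ez_0(L)=1-\mathbb Eg_L=0$. The array is therefore balanced.

Write
$$
S_z(\omega)=\kappa_0+2\sum_{n\ge1}\kappa_n\cos n\omega,\qquad \kappa_n=\mathbb E\sum_kc_k(L)c_{k+n}(L).
$$
The series converges absolutely, and it suffices to prove $\kappa_n\ge0$ for $n\ge1$. A trajectory of length $\ell>n$ contributes $(\ell-n-1)w_\ell^2+(1-2g_\ell)w_\ell$ to the inner sum. One of length $n$ contributes $-g_n(1-g_n)$. The linear terms cancel by (3.8), leaving
$$
\kappa_n=\sum_{\ell>n}\nu_\ell\big[(\ell-n-1)w_\ell^2-2g_\ell w_\ell\big]+\nu_ng_n^2.
$$
Consequently
$$
\kappa_n-\kappa_{n+1}=\sum_{\ell>n}\nu_\ell w_\ell^2-\nu_{n+1}(w_{n+1}+g_{n+1})^2+\nu_ng_n^2.
$$
If $W_n=0$, the last two terms vanish by (3.8), and the difference is nonnegative. Otherwise $\nu_n,\nu_{n+1}>0$, and (3.8) with the Cauchy–Schwarz inequality gives
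$$
\begin{aligned}
\kappa_n-\kappa_{n+1}
&\ge W_n^2\Big(\frac1{\mathbb P(L>n)}-\frac1{\nu_{n+1}}+\frac1{\nu_n}\Big)\\
&=\frac{W_n^2}{\mathbb P(L>n)}\Big(\frac{\mathbb P(L\ge n)}{\nu_n}-\frac{\mathbb P(L\ge n+1)}{\nu_{n+1}}\Big)\ge0.
\end{aligned}
$$
The last inequality is the hazard condition. Thus $(\kappa_n)_{n\ge1}$ is nonincreasing and tends to zero, so it is nonnegative. ∎

*Proof of Theorem 1.* Under full refreshment, a bounded harmonic function of the chain $(x_i,L_i)$ depends only on the resulting position $\theta^{(i)}$, and it is harmonic for the position chain. Ergodicity of HMC therefore implies ergodicity of the trajectory sampler.

Theorems 3 and 4 now apply, with $V(f)\le(\mu^2/v)\gamma_0$. Substituting $t=v/\mu^2$ in (3.4) gives (2.3). If $\gamma_0>0$, then $V(f)>0$, since (3.4) is nonnegative for every $t$. By the ergodic theorem, $\hat t_N\to\gamma_0/V(f)$, which minimizes (3.4). ∎

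*Proof of Theorem 2.* Here $v=\mu(\mu-1)$ and $t=1-1/\mu$. The recursion (3.9) determines $W$ and is solved by $W_\ell=\nu_\ell$. Hence $g_\ell=1$, and $w_\ell=1/(\mu-1)$ for $\ell\ge2$, which gives the stated weights.

With $\phi=\mathbf 1_A\cdot(\bar f\circ\theta)$, we have
$$
C_1(\bar f)=\sum_{k\ge1}\xi_k\,\phi(T^kx_1),\qquad \xi_k=\frac{\mathbf 1\{L>k\}}{\mu-1}-\mathbf 1\{L=k\}.
$$
The $\xi_k$ are rescaled hazard martingale increments (cf. Efron and Johnstone, 1990). They are centered because $\mathbb P(L>k)=(\mu-1)\nu_k$. They are orthogonal because, for $j<k$, $\xi_j$ is constant where $\xi_k\ne0$. Finally, $\mathbb E\xi_k^2=\nu_k/t$. Since $RT^k$ preserves $B_k$,
$$
tV(f)=\sum_k\nu_k\int_{B_k}(\phi\circ T^k)^2dm=\sum_k\nu_k\int_{B_k}\phi^2dm=\pi(\alpha\bar f^{\,2}).
$$
Substitute this in (3.4). ∎

## 4. Limits of Recycling

Theorems 3 and 4 prove (2.3) for every ergodic trajectory sampler with full refreshment. In this class the constant cannot be increased, even by nonlinear or adaptive methods.

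Consider estimators computed from the path lengths and the values of $f$ at all simulated states. Call such an estimator *equivariant* if adding a constant to $f$ adds the same constant to the estimate. Both estimators in Theorem 1 are equivariant.

**Theorem 5.** *Let $L$ have any law with finite variance $v\ge0$, and let $\delta>0$. There are an ergodic trajectory sampler with full refreshment and no rejections, and a function $f$ with $\operatorname{Var}_\pi(f)=1$ and $\sigma^2(f)<\infty$, such that all equivariant estimators $\hat f_N$ satisfy*
$$
\liminf_{N\to\infty}N\,\mathbb E\big(\hat f_N-\pi(f)\big)^2\ge\sigma^2(f)-\frac v{\mu^2}-\delta.
$$
*The same bound holds for the variance of any centered normal limit of $\sqrt N(\hat f_N-\pi(f))$.*

The proof is in Appendix A. In particular, a fixed path length admits no positive guarantee in this class.

For bounded $L$, we can also determine the best linear rule without a hazard condition. On samplers without rejections ($A=\Omega$), a *linear rule* is an estimator
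$$
\frac{\sum_{i\le N}G_i(f)}{\sum_{i\le N}G_i(1)},\qquad
G_i(f)=\sum_{k=0}^{L_i}b_k(L_i)f(\theta(T^kx_i)),\qquad \mathbb E\sum_kb_k(L)=1.
$$
Put $\sigma_b^2(f)=\limsup_NN^{-1}\mathbb E(\sum_{i\le N}G_i(\bar f))^2$. The *guarantee* of the rule is the infimum of $\sigma^2(f)-\sigma_b^2(f)$ over all such ergodic samplers with full refreshment, and all $f$ with unit variance and $\sigma^2(f)<\infty$. Define the symmetrized mean weights
$$
\bar b_k=\tfrac12\,\mathbb E\big[(b_k(L)+b_{L-k}(L))\mathbf 1\{L\ge k\}\big].
$$

**Theorem 6.** *Let $L$ be bounded.*

*(a) The guarantee of a linear rule is $-\infty$ unless, for some $t\in\mathbb R$,*
$$
\bar b_k=\frac{1-t}2\,\mathbf 1\{k=0\}+\frac{1+t}2\,\nu_k\qquad(k\ge0).
\tag{4.1}
$$

*(b) The supremum of the guarantees of all linear rules is $\sup_z(\max_\omega S_z(\omega))^{-1}$, where $z$ ranges over balanced arrays. It is zero if there are none.*

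The proof is in Appendix B. Let $K\ge2$ be the largest value of $L$. Without rejections, the estimator of Nishimura and Dunson has $b_0=0$ and $b_k(\ell)=1/\mu$ for $1\le k\le\ell$. Thus $\bar b_k=(\mathbb P(L>k)+\nu_k/2)/\mu$ for $k\ge1$. Condition (4.1) at $k=K$ forces $1+t=1/\mu$, and it then fails at $k=1$. Their rule can therefore increase the autocorrelation time by an arbitrary amount, for every bounded length law with $K\ge2$.

Theorem 6 also explains why signed weights appear. If $L>K/2$ always, then (4.1) requires $\bar b_k=0$ for $1\le k\le K/2$. With nonnegative weights, every interior weight would have to vanish.

## 5. Numerical Illustration

Take $\pi=\mathcal N(0,1)$, $M=1$, $f(\theta)=\theta$ and exact integration. Let $L$ be uniform on $\{1,\dots,K\}$, with $K\to\infty$ and $K\epsilon=\tau$. Positions at time lag $s$ on a trajectory have covariance $\cos s$. Put $\lambda=\sin\tau/\tau$ and $\beta=2(1-\cos\tau)/\tau^2$. The autocorrelation times without recycling, with the original rule, and with Algorithm 1 using $\hat t_N$ tend respectively to
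$$
\frac{1+\lambda}{1-\lambda},\qquad
\frac{8(1-\lambda)}{\tau^2}+\frac{2\beta^2}{1-\lambda},\qquad
\frac{1+\lambda}{1-\lambda}-\Big(\frac53+\frac{8(1-\lambda)}{\tau^2}\Big)^{-1}.
$$
The table evaluates these formulas.

| $\tau$ | 1 | 2 | $\pi$ | 4 | 5 | $2\pi$ |
|---|---|---|---|---|---|---|
| No recycling | 11.62 | 2.67 | 1.00 | 0.68 | 0.68 | 1.00 |
| Original recycling | 11.93 | 2.93 | 1.14 | 0.67 | 0.39 | 0.20 |
| Balanced recycling | 11.28 | 2.30 | 0.60 | 0.24 | 0.19 | 0.47 |

The original rule does harm in the first three columns, whereas balanced recycling improves on HMC throughout. The last column shows that the original rule can still be the better of the two on a particular problem.

## 6. Discussion

Randomizing the path length makes it possible to recycle with a guaranteed gain for every function. Under a nondecreasing hazard rate, the best such gain is the squared coefficient of variation of the length. It is additive in the autocorrelation time, so it matters most when HMC already mixes well and the lengths are widely spread.

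Two questions remain. First, the lower bounds of Section 4 use general trajectory samplers, and we have not excluded a larger constant for estimators tailored to the leapfrog map. Second, our argument needs $L$ to be independent of the current state, so it does not cover the No-U-Turn sampler.

## Appendix A. Optimality Among Equivariant Estimators

*Proof of Theorem 5.* Fix $\rho\in(0,1)$. Let $A=\Omega=\mathbb R^{\mathbb Z}$, and let $m$ be the law of the centered Gaussian autoregression with covariances $\rho^{|k|}$. Let $T$ be the shift, $R$ time reversal, and $\theta$ the zeroth coordinate. Use full refreshment and $f(\theta)=\theta$.

The position chain has a positive transition density, so it is ergodic. It is a time-sampled chain in the sense of Łatuszyński and Roberts (2013), with $\gamma_n=\lambda^n$ for $\lambda=\mathbb E\rho^L$. Hence $\sigma^2(f)=(1+\lambda)/(1-\lambda)$.

Condition on the path lengths and let $n=L_1+\dots+L_N$. By the Markov property, the simulated positions form a stationary autoregression $X_0,\dots,X_n$. Set
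$$
\hat X=\frac{X_0+X_n+(1-\rho)\sum_{j=1}^{n-1}X_j}{2+(n-1)(1-\rho)}.
$$
Summing geometric series gives, for every $0\le j\le n$,
$$
\operatorname{Cov}(\hat X,X_j)=s_n^2:=\frac{1+\rho}{2+(n-1)(1-\rho)}.
$$
Thus $\hat X\sim\mathcal N(0,s_n^2)$ is independent of the residuals $(X_j-\hat X)_j$.

An equivariant estimator equals $\hat X$ plus a function of the residuals and the lengths. Its conditional mean squared error is therefore at least $s_n^2$. It also gives no more probability than $\hat X$ to any interval centered at zero. Since $n/N\to\mu$ almost surely, Fatou's lemma shows that
$$
\frac{1+\rho}{\mu(1-\rho)}
$$
bounds the lower limit in the theorem from below. The comparison of interval probabilities gives the same bound for any limiting normal variance.

Finally, put $\eta=1-\rho$. As $\eta\downarrow0$, we have $1-\lambda=\mu\eta-\tfrac12\mathbb E[L(L-1)]\eta^2+o(\eta^2)$, so
$$
\sigma^2(f)-\frac{2-\eta}{\mu\eta}\longrightarrow\frac{\mathbb E[L(L-1)]}{\mu^2}-1+\frac1\mu=\frac v{\mu^2}.
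$$
Choose $\rho$ close enough to one. ∎

## Appendix B. Classification of Linear Rules

*Proof of Theorem 6.* We test the rule on Gaussian samplers. Let $A=\Omega$ consist of finitely many pairs $(\xi_j,\eta_j)$, with standard Gaussian measure. Let $T$ rotate the $j$th pair by an angle $\omega_j$, and let $R$ negate every $\eta_j$. Set $\theta=\sum_ja_j\xi_j$ for vectors satisfying $\sum_ja_ja_j^\top=I$. Use full refreshment and $f(\theta)=e^\top\theta$ with $|e|=1$.

Positions $k$ steps apart on a trajectory have cross-covariance
$$
P_k=\sum_j\cos(k\omega_j)\,a_ja_j^\top.
$$
Put $P=\mathbb EP_L$. In the examples below, the vectors $a_j$ whose angles are irrational multiples of $\pi$ span the position space. Then $\|P_k\|<1$ for $k\ge1$. The position chain has a positive transition density and is ergodic, and all covariance series below converge geometrically.

Define
$$
Y_i=G_i(f)-\tfrac12\big(f(\theta^{(i-1)})+f(\theta^{(i)})\big),\qquad
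d_k=\bar b_k-\tfrac12\big(\mathbf 1\{k=0\}+\nu_k\big),\qquad
\Delta=\sum_kd_kP_k.
$$
Conditioning on the initial and final positions of iteration $i$, and using reversibility, gives
$$
\mathbb E\big[Y_i\big(f(\theta^{(i-1-n)})+f(\theta^{(i+n)})\big)\big]=2e^\top\Delta P^ne\qquad(n\ge0)
$$
for the two-sided stationary run. Summing over $n$ yields
$$
\sigma_b^2(f)=\sigma^2(f)+4e^\top\Delta(I-P)^{-1}e+\varsigma_b^2,\qquad
\varsigma_b^2=\lim_N\frac1N\,\mathbb E\Big(\sum_{i\le N}Y_i\Big)^2\ge0.
\tag{B.1}
$$

(a) For $\omega/\pi$ irrational, let
$$
r(\omega)=\frac{\sum_kd_k\cos k\omega}{1-\mathbb E\cos L\omega}.
$$
Suppose that $r_1=r(\omega_1)<r_2=r(\omega_2)$ for two such angles. For $0<\delta<1$, take $a_1=\frac12(1,0)^\top$ and $a_2=\frac12(1,\delta)^\top$. Complete $\sum_ja_ja_j^\top=I$ with two vectors having angle zero. These contribute to neither $I-P$ nor $\Delta$, since $\sum_kd_k=0$. With $U=(a_1\ a_2)$,
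$$
\Delta(I-P)^{-1}=U\begin{pmatrix}r_1&0\\0&r_2\end{pmatrix}U^{-1}
=\begin{pmatrix}r_1&(r_2-r_1)/\delta\\0&r_2\end{pmatrix}.
$$
For $e=(1,1)^\top/\sqrt2$, equation (B.1) shows that $\sigma_b^2(f)-\sigma^2(f)\to\infty$ as $\delta\downarrow0$.

A finite guarantee therefore forces $r$ to be a constant, which we write as $-t/2$. By continuity and comparison of cosine coefficients, $d_k=\frac t2(\nu_k-\mathbf 1\{k=0\})$. This is (4.1).

(b) For a balanced array, Theorem 3 with $t=1/\max S_z$ gives a guarantee of at least $1/\max S_z$. The rule that does not recycle has guarantee zero.

Conversely, let $b$ satisfy (4.1). Use a single pair, with $f=\theta=\xi_1$ and $\omega/\pi$ irrational. Then (B.1) reads $\sigma_b^2(f)=\sigma^2(f)-2t+\varsigma_b^2$, so the guarantee is at most zero if $t=0$.

Suppose $t\ne0$. Reversing the order of the iterations and each trajectory preserves the law of the run, and exchanges $b_k(\ell)$ with $b_{\ell-k}(\ell)$. By Minkowski's inequality, replacing both weights by their average cannot increase $\varsigma_b^2$. Write this average as
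$$
\frac{1-t}2\big(\mathbf 1\{k=0\}+\mathbf 1\{k=\ell\}\big)+t\,z_k(\ell).
$$
By (4.1), $z$ is balanced. The summands of the symmetrized rule differ from $f(\theta^{(i)})+tC_i(f)$ by a telescoping term. Also $V(f)=S_z(\omega)$, because $A=\Omega$ and the trajectory covariances are $\cos k\omega$. Theorem 3 now gives
$$
\sigma^2(f)-\sigma_b^2(f)\le2t-t^2S_z(\omega).
$$
Taking the infimum over this dense set of angles bounds the guarantee by $2t-t^2\max S_z\le1/\max S_z$. ∎
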